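# Adversarial Estimation of Riesz Representers without Mean-Squared Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical-radius guarantees for Riesz representers assume that the moment is mean-squared continuous and that it maps the function space to a small, bounded class. We remove these assumptions. For any linear functional, bounded function space and convex dominated model, we construct an adversarial estimator whose rate is a Hellinger modulus of the representer, evaluated at the critical radius of the function space alone. A converse holds for every functional: a rate is attainable at all confidence levels if and only if it dominates the modulus. Under mean-squared continuity we recover and sharpen the theorem of Chernozhukov, Newey, Singh and Syrgkanis. Without it, we obtain guarantees for treatment effects with no strict overlap, and minimax rates for the representer of an average derivative at every smoothness. For discontinuous representers we obtain rates polynomially faster than the earlier bounds give on any sieve.

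## 1 Introduction

A large family of causal and structural parameters takes the form

$$\theta(g)=\mathbb E[m(Z;g)],$$

with $m$ linear in a function $g$ of the regressors $X$. When $\theta$ is bounded in $L_2$, it has a Riesz representer $a_0$:

$$\theta(g)=\mathbb E[a_0(X)g(X)].$$

The problem is to learn $a_0$ from i.i.d. data, given a function space $\mathcal A$ with approximation error $\epsilon=\inf_{a\in\mathcal A}\|a-a_0\|_2$.

Chernozhukov, Newey, Singh and Syrgkanis [1, Theorem 1] gave a general solution. Let $\mathcal F=\{r(a-a'):a,a'\in\mathcal A,\ r\in[0,1]\}$. For a bounded space, their min-max estimator satisfies, with probability (w.p.) at least $1-\zeta$,

$$\|\hat a-a_0\|_2=O\big(M^2(\epsilon+\delta)\big),\qquad \delta=\delta_n+\sqrt{\log(2/\zeta)/n}.$$

The theorem places three requirements on the moment:

1. It is mean-squared continuous: $\|m(\cdot;f)\|_2\le M\|f\|_2$ on $\mathcal F$.
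2. The class $m\circ\mathcal F=\{m(\cdot;f):f\in\mathcal F\}$ is uniformly bounded.
3. The number $\delta_n$ bounds the critical radius of $m\circ\mathcal F$, as well as that of $\mathcal F$.

Riesz regression [2, 3] improves the bound to $O(\epsilon+M\delta)$ under analogous requirements. These are much stronger than the existence of $a_0$. For an average derivative, the first fails on every Hölder ball.

We remove all three. With $\delta_n$ the critical radius of $\mathcal F$ alone, Theorem 1 gives

$$\|\hat a-a_0\|_2=O\big(\epsilon+\delta+\bar\omega(\delta)\big).$$

The modulus $\bar\omega(h)$ measures how far apart two members of $\mathcal A$ can be if they nearly represent the functional under two laws at Hellinger distance $h$. Mean-squared continuity is one way to make $\bar\omega$ linear. Theorem 2 shows that no estimator can avoid the modulus, whatever the functional. Together they give a necessary and sufficient condition for an oracle inequality of the form in [1], and for its analogues with slower rates (Corollary 3).

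### 1.1 Applications: Treatment Effects and Average Derivatives

**Treatment and policy effects.** Mean-squared continuity is usually verified by bounding propensity scores or density ratios. For several standard effects we obtain the rate $\epsilon+\delta$ under every law for which a representer exists.

**Average derivatives.** Here $a_0$ is minus a coordinate of the score of the density of $X\in\mathbb R^p$. Any space that is $s$-smooth in the differentiated variable gives the rate $\epsilon+\delta^{s/(s+1)}$. For Hölder balls we obtain the minimax rate $n^{-s/(2s+2+p)}$ for every $s>0$. Step functions with fixed knots give the full rate $\epsilon+\delta$, although the moment is not defined on them. In one such problem our rate is $n^{-1/2}$, while the bounds of [1, 2] are at least of order $n^{-1/4}$ on every sieve.

### 1.2 Related Work

**Riesz representers.** The closest results are those of [1] and of [2], whose rate theorem is restated in [3]. Chen, Cheng and Fang [4] extend Riesz regression to general moment models, with rates expressed through the continuity modulus of an empirical process. Our modulus is a different object, determined by the model alone. Hines and Miles [5] study Bregman losses.

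**Estimation by testing.** Our tools are classical. Tests between convex sets are due to Le Cam [6]. The exponential form we use appears in [7, 8], and our selection rule is Birgé's [7]. Donoho and Liu [9] introduced the Hellinger modulus for real-valued functionals; see also [10]. Juditsky and Nemirovski [11] estimate over finite unions of convex sets by testing. Empirical nets are used in [12], and tournaments with separately estimated distances in [13]. We also use a Catoni-type truncation [14] and a Lepski-type comparison [15]. Our contribution is to bring these tools to bear on an arbitrary Riesz problem, where the loss depends on the unknown law and the candidates need not determine likelihoods. The link is the convexity in Remark 1, which extends Huber's argument for Fisher information [16].

**Score estimation.** Wibisono, Wu and Yang [17] obtain the rate above, up to logarithms, for sub-Gaussian laws and $s\le1$, and leave $s>1$ open. Bonis, Pham Ngoc and Tran [18] obtain an upper bound with this exponent on the torus. Our test function for step functions borrows the vanishing weight of Hyvärinen [19].

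## 2 Adversarial Estimator

Let $\mathcal G$ be a linear space of functions on which $m$ is defined and linear. Write $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ for the norm and inner product of $L_2(P)$. A law $P$ of $Z$ is *admissible* if $g\in L_2(P)$ and $m(\cdot;g)\in L_1(P)$ for all $g\in\mathcal G$, and a representer $a_0\in L_2(P)$ exists. A *model* $\mathcal M$ is a known set of admissible laws, possibly all of them. If the representer is not unique, our bounds hold for each choice of $a_0$, with $\epsilon$ computed for that choice.

The functions in $\mathcal A$ take values in $[-b,b]$ and need not belong to $\mathcal G$. For measurability we take $\mathcal A$ countable; in examples, the estimator is run on a countable subclass that is dense under pointwise convergence. Let $\partial\mathcal A=\{a-a':a,a'\in\mathcal A\}$. Constants $C,c$ are universal unless stated otherwise.

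Let $\ell_P(a)$ be the $L_2(P)$ distance from $a$ to the nearest representer. It is the norm of the projection of $a_0-a$ on the closure of $\mathcal G$, so

$$\ell_P(a)^2=4\sup_{g\in\mathcal G}\mathbb E_P\big[m(Z;g)-a(X)g(X)-g(X)^2\big].\tag{1}$$

For $\kappa\ge1$ and $t>0$, collect the laws under which $a$ is clearly better than $a'$:

$$\mathcal C_t(a,a')=\{P\in\mathcal M:\ \|a-a'\|_P\ge t,\ \ \ell_P(a)\le t/(4\kappa)\}.$$

**Remark 1 (Convexity).** The supremum in (1) is the population criterion of [1], with an unrestricted adversary. It is a supremum of linear functions of $P$. Hence the set of all admissible laws is convex, and $\mathcal C_t(a,a')$ is convex whenever $\mathcal M$ is. This holds although $a_0$ depends nonlinearly on $P$.

**Definition 1 (Critics).** Measurable functions $\phi_{a,a',t}=-\phi_{a',a,t}$ of $z$ are *$(\kappa,\eta,K)$-critics* if

$$\mathbb E_P\exp\{-\phi_{a,a',t}(Z)\}\le\exp(-t^2/K^2)$$

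for all distinct $a,a'\in\mathcal A$, all $t>\eta$ and all $P\in\mathcal C_t(a,a')$.

Split $2n$ observations into two halves. Given critics and a radius $u>0$, proceed as follows.

- Let $\|\cdot\|_n$ be the empirical norm of the first half, and set $d(a,a')=\|a-a'\|_n$. Choose a maximal set $\mathcal N\subset\mathcal A$ with pairwise distances greater than $u$. It is finite.
- For distinct $a,a'\in\mathcal N$, let $t$ be the largest integer power of two not exceeding $d(a,a')/3$. Say that $a$ *beats* $a'$ if $\phi_{a,a',t}$ has a positive average on the second half. Break ties by a fixed order.
- With $\max\emptyset=0$, return

$$\hat a=\arg\min_{a\in\mathcal N}\ \max\{d(a,a'):a'\in\mathcal N\text{ beats }a\}.\tag{2}$$

**Remark 2 (Role of the adversary).** The adversary uses the second half only to choose a challenger $a'$. The critic for each challenge is fixed in advance. This is why neither $\mathcal G$ nor the moment class contributes a complexity term.

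## 3 Convergence Rate

With independent Rademacher signs $\varepsilon_i$, let

$$\mathcal R(v;\mathcal F)=\mathbb E\sup_{f\in\mathcal F:\|f\|_P\le v}\frac1n\sum_{i=1}^n\varepsilon_if(X_i).$$

We say that $\delta_n>0$ bounds the critical radius of $\mathcal F$ if $\mathcal R(\delta_n;\mathcal F)\le\delta_n^2$.

**Assumption 1 (Complexity).** For given $\delta_n>0$ and $\beta\ge0$, one of the following holds:

- (a) $\delta_n$ bounds the critical radius of $\mathcal F/(2b)$, and $\beta=0$;
- (b) $\mathcal A$ is covered by at most $\exp(n\delta_n^2)$ brackets of $L_2(P)$ width at most $\beta$.

Option (b) is useful for large spaces. For $\zeta\in(0,1)$ we always take

$$\delta=\delta_n+\sqrt{\frac{\log(2/\zeta)}n},\qquad u=C_0\Big\{\beta+b\delta+\frac{\eta+K\delta\sqrt{\log(2\kappa)}}{\kappa}\Big\},\tag{3}$$

where $C_0\ge3$ is a sufficiently large universal constant.

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The *Riesz modulus* is

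$$\omega_\kappa(h)=\sup_{\substack{a,a'\in\mathcal A,\ P,Q\in\mathcal M\\ H(P,Q)\le h}}\Big(\|a-a'\|_P-\kappa\,\ell_P(a)-\kappa\,\ell_Q(a')\Big)_+.$$

It is nondecreasing and at most $2b$. Its regularization

$$\bar\omega_\kappa(h)=h\sup_{h'\ge h}\omega_\kappa(h')/h'$$

is the smallest majorant whose ratio to $h$ is nonincreasing.

**Theorem 1.** *Let $m$ be any linear moment, and let $\mathcal M$ be convex and dominated by a $\sigma$-finite measure. Fix $\kappa\ge1$ and put $w=\bar\omega_\kappa(\delta)+b\delta$. Then $(\kappa,3w,3w/\delta)$-critics exist. Under every $P\in\mathcal M$ satisfying Assumption 1, the resulting estimator (2) satisfies, w.p. at least $1-\zeta$,*

$$\|\hat a-a_0\|_P\le C\Big\{\kappa(\epsilon+\beta+b\delta)+\sqrt{\log(2\kappa)}\ \bar\omega_\kappa(\delta)\Big\}.$$

The estimator does not need a bound on $\epsilon$.

### 3.1 Necessity of the Modulus

Say that an estimator has an *$(L,r,\zeta)$ oracle inequality* if, for every $P\in\mathcal M$ and every representer $a_0$, it satisfies $\|\hat a-a_0\|_P\le L\epsilon+r$ w.p. at least $1-\zeta$. It may be any function of the $2n$ observations and need not take values in $\mathcal A$.

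We also consider the *$J$-strata version* of a problem. One observes $(S,Z)$, where $S$ is uniform on $\{1,\dots,J\}$ and each conditional law of $Z$ belongs to $\mathcal M$. The moment is $m(Z;g(S,\cdot))$ for $g\in\mathcal G^J$, and the function space is $\mathcal A^J$.

**Theorem 2.** *Let $m$, $\mathcal A$ and $\mathcal M$ be arbitrary.*

*(a) An $(L,r,\zeta)$ oracle inequality with $\zeta<1/4$ requires*

$$2r\ge\omega_{L+1}(h)-3bh,\qquad h=\min\Big\{\frac12,\sqrt{\frac{\log(1/(4\zeta))}{5n}}\Big\}.$$

*(b) In the $J$-strata version, an $(L,r,1/8)$ oracle inequality requires*

$$6r\ge\omega_{6L+1}(h)-3bh,\qquad h=\tfrac14\sqrt{J/n},$$

*where $\omega$ is the modulus of the original problem. The regularized modulus of the $J$-strata version is at most $2\bar\omega_\kappa$.*

For fixed finite $\mathcal A$, the space $\mathcal A^J$ satisfies Assumption 1(b) with $\beta=0$ and $\delta_n$ of order $\sqrt{J/n}$. Thus (a) shows that the confidence term in $\delta$ must pass through the modulus, and (b) shows the same for the complexity term.

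**Corollary 3 (Characterization).** *Let $\mathcal M$ be convex and dominated, and suppose that Assumption 1 holds throughout $\mathcal M$ with $\beta=0$ and $\delta_n\to0$. Let $\varphi>0$ be nondecreasing on $(0,\infty)$, with $\varphi(h)/h$ nonincreasing. The following are equivalent.*

1. *For some $L$, and for all $n$ and $\zeta$, an $(L,L\varphi(\delta),\zeta)$ oracle inequality is attainable.*
2. *For some $\kappa$, the ratio $\omega_\kappa/\varphi$ is bounded.*

In particular, the rate $O(\epsilon+\delta)$ of [1] is attainable exactly when $\omega_\kappa(h)=O(h)$ for some $\kappa$.

**Remark 3 (Scope of optimality).** The equivalence concerns guarantees at all confidence levels, as in [1]. At one fixed $\zeta$, we do not claim that Theorem 1 is optimal for each individual space. Theorem 2(b) and Corollary 8 give lower bounds at fixed $\zeta$.

### 3.2 Explicit Critics

The next condition gives critics in closed form, with no convexity or domination.

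**Assumption 2 (Test functions).** There are $\kappa\ge1$ and $\eta,M\ge0$ with the following property. For distinct $a,a'\in\mathcal A$ and $f=a-a'$, there is a known $g=g_{a,a'}=-g_{a',a}\in\mathcal G$ such that

$$\langle f,g\rangle_P\ge\|f\|_P^2,\qquad\|g\|_P\le\kappa\|f\|_P,\qquad\|m(\cdot;g)\|_P\le M\|f\|_P$$

for every $P\in\mathcal M$ with $\|f\|_P>\eta$ and $\|f\|_P\ge4\kappa\,\ell_P(a)$.

Mean-squared continuity gives this with $g=f$, $\kappa=1$ and $\eta=0$. In general $g$ need only be correlated with $f$, and only under laws for which $a$ is nearly correct. Let clip denote truncation to $[-1,1]$, and set

$$\phi_{a,a',t}(z)=\operatorname{clip}\left(\frac{m(z;g)-\frac12\{a(x)+a'(x)\}g(x)}{8(M+b\kappa)^2}\right).\tag{4}$$

**Theorem 4.** *Under Assumption 2, the functions (4) are $(\kappa,\eta,8(M+b\kappa))$-critics. Under every $P\in\mathcal M$ satisfying Assumption 1, w.p. at least $1-\zeta$,*

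$$\|\hat a-a_0\|_P\le C\Big\{\kappa(\epsilon+\beta)+\eta+\sqrt{\log(2\kappa)}\,(M+b\kappa)\delta\Big\}.$$

*Moreover, $\omega_{4\kappa}(h)\le\eta+C(M+b\kappa)h$.*

The regularized estimator of [1] allows an unbounded normed space and adapts to the norm of the target. We retain this feature.

**Corollary 5 (Mean-squared continuous moments).** *Let $\mathcal A$ be a possibly unbounded subset of a space with norm $\|\cdot\|_{\mathcal A}$. Suppose that $\delta_n$ bounds the critical radius of $\mathcal F_B=\{f\in\mathcal F:\|f\|_{\mathcal A}^2\le B\}$, where $B>0$. Suppose that mean-squared continuity holds on $\mathcal F\subset\mathcal G$ with an unknown $M\ge1$. There is an estimator based on $3n$ observations such that, for each fixed $a_*\in\mathcal A$, w.p. at least $1-\zeta$,*

$$\|\hat a-a_0\|_P\le C\|a_*-a_0\|_P+CR\Big(\delta_n+\sqrt{\frac{\log(\log(4R)/\zeta)}n}\Big),$$

*where $R=\max\{M,\ \|a_*\|_\infty,\ \|a_*\|_{\mathcal A}/\sqrt B\}$.*

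Theorem 1 of [1], whose proof uses $\|a_*\|_\infty\le1$, gives $O(R^2(\epsilon+\delta))$ and needs the conditions on $m\circ\mathcal F_B$. Linear dependence on $M$ was already obtained in [2] under such conditions.

## 4 Example Function Spaces

In this section $b\ge1$, $\mathcal M$ consists of all admissible laws, and we use the critics (4). Upper bounds hold w.p. at least $1-\zeta$, and those involving $\delta$ are under Assumption 1.

### 4.1 Arbitrary Spaces without Strict Overlap

Let $\mathcal G$ consist of all bounded measurable functions. Consider the following moments, where $X=(D,W)$ with $D$ binary in the first two:

- the average treatment effect, $g(1,W)-g(0,W)$;
- the cross effect, $Dg(0,W)$;
- the effect of transporting covariates by a known map $t$, $g(t(X))-g(X)$.

**Corollary 6.** *For each of these moments and any $\mathcal A$, $\ \|\hat a-a_0\|_P\le C(\epsilon+\beta+b\delta)$.*

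The propensity score may approach zero or one, and $a_0$ may be unbounded. This affects the bound only through the approximation error.

### 4.2 Smooth Spaces for Average Derivatives

Let $X\in\mathbb R^p$ and $m(Z;g)=\partial_1g(X)$. Let $\mathcal G$ consist of the bounded measurable functions that are continuously differentiable in $x_1$ with bounded derivative. The $s$-Hölder norm bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

**Corollary 7.** *Suppose that every $a\in\mathcal A$ has $s$-Hölder norm at most $b$ as a function of $x_1$, for all values of the other coordinates. Then*

$$\|\hat a-a_0\|_P\le C_s\big(\epsilon+\beta+b\,\delta^{s/(s+1)}\big).$$

There is no smoothness condition on $a_0$ and no lower bound on the density.

**Corollary 8 (Hölder balls).** *Let $\mathcal A$ be the $s$-Hölder ball of radius $b$ on $\mathbb R^p$, with $s>0$. Suppose that $\mathbb E|X|^q\le A$ for some $q>2s$. With $C$ depending on $s,p,q,A$,*

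$$\|\hat a-a_0\|_P\le C\Big\{\epsilon+b\,n^{-\frac s{2s+2+p}}+b\Big(\frac{\log(2/\zeta)}n\Big)^{\frac s{2s+2}}\Big\}.$$

*Conversely, for $A$ large enough, every estimator has error at least $c_{s,p}\,n^{-s/(2s+2+p)}$ w.p. at least $1/7$ under some such law with $a_0\in\mathcal A$.*

Mean-squared continuity fails on this space under every law: small multiples of $\sin(jx_1)$ and $\cos(jx_1)$ force $M\ge j$.

**Remark 4 (Unbounded scores).** Suppose that $X$ is sub-Gaussian and that the $s$-Hölder norm of $a_0$ on $\{|x|\le R\}$ grows polynomially in $R$. Multiplying $a_0$ by a smooth cutoff at $R=C\sqrt{\log n}$ shows that $\epsilon\le1/n$ for a polylogarithmic $b$. Corollary 8 then gives $n^{-s/(2s+2+p)}$ up to logarithms. Its lower bound also applies with a Gaussian base density. With Hölder smoothness understood in this sense, this settles the case $s>1$ of [17] up to logarithms.

### 4.3 Step Functions for Average Derivatives

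We keep the moment of Section 4.2.

**Corollary 9.** *Suppose that every $a\in\mathcal A$ is constant in $x_1$ on each interval $[j,j+1)$, $j\in\mathbb Z$, with arbitrary dependence on the other coordinates. Then $\|\hat a-a_0\|_P\le C_b(\epsilon+\beta+\delta)$.*

This cannot be recovered by smoothing the space and applying the earlier bounds. Let $P_\vartheta$ have density $\frac\vartheta2e^{-\vartheta|x|}$ on $\mathbb R$, for $\vartheta\in[1,2]$. Its representer is $\vartheta\operatorname{sign}(x)$. These functions span one dimension, so Corollary 9 gives the rate $n^{-1/2}$.

**Proposition 10.** *Let $\mathcal A'$ be any space of locally absolutely continuous functions with approximation error less than $\epsilon'$ under each $P_\vartheta$. Suppose that mean-squared continuity holds on $\partial\mathcal A'$ under $P_2$ with constant $M$. Then $\epsilon'+Mn^{-1/2}\ge c\,n^{-1/4}$.*

## 5 Computation

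Our results are statistical, and they concern a different estimator from that of [1]. With the critics (4), each comparison is a sample average. However, the net can have exponentially many points, and the critics of Theorem 1 solve an infinite-dimensional convex-concave game. We do not claim a polynomial-time implementation.

## References

[1] V. Chernozhukov, W. Newey, R. Singh, V. Syrgkanis. Adversarial estimation of Riesz representers. cemmap CWP07/21; arXiv:2101.00009, version of December 2020.

[2] V. Chernozhukov, W. Newey, V. Quintas-Martínez, V. Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

[3] V. Chernozhukov, W. Newey, V. Quintas-Martínez, V. Syrgkanis. RieszNet and ForestRiesz. *ICML*, 2022.

[4] Q. Chen, K. Y. Cheng, Z. Fang. Debiased machine learning: identification, estimation, and shape constraints. arXiv:2607.24472.

[5] O. Hines, C. Miles. Learning density ratios in causal inference using Bregman-Riesz regression. arXiv:2510.16127.

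[6] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[7] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006; and Model selection for density estimation with L2-loss, arXiv:0808.1416.

[8] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 2015.

[9] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[10] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[11] A. Juditsky, A. Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836.

[12] A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

[13] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

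[14] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[16] P. Huber. *Robust Statistics*. Wiley, 1981.

[17] A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

[18] T. Bonis, T. M. Pham Ngoc, V. C. Tran. Optimal score function estimation via derivatives constraints. arXiv:2606.19084.

[19] A. Hyvärinen. Some extensions of score matching. *Comput. Statist. Data Anal.*, 2007.

[20] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[21] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

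## A Proofs from Section 3

### A.1 Preliminary Lemmas

**Lemma 11.** *Under Assumption 1, the following hold with $\rho=C(\beta+b\delta)$ and $\Lambda=Cn\delta^2$.*

*(i) W.p. at least $1-\zeta/2$, every $f\in\partial\mathcal A$ satisfies $\|f\|_P\le2\|f\|_n+\rho$ and $\|f\|_n\le2\|f\|_P+\rho$.*

*(ii) If $v_2\ge v_1\ge\rho$, a subset of $\mathcal A$ with pairwise $L_2(P)$ distances in $[v_1,v_2]$ has at most $(2v_2/v_1)^\Lambda$ points.*

*Proof.* **Case (a).** Rescale so that $2b=1$. Theorem 14.1 of [20] applies to a star-shaped class bounded by one. It states that for $t\ge\delta_n$, w.p. at least $1-c_1e^{-c_2nt^2}$,

$$\big|\|f\|_n^2-\|f\|_P^2\big|\le\tfrac12\|f\|_P^2+\tfrac12t^2\qquad\text{for all }f\in\mathcal F.$$

Taking $t=C_1\delta$ proves (i), with $C_1\delta$ in place of $\rho$.

For (ii) we use Sudakov minoration for Bernoulli processes [21, Theorem 6.4.1]: if $y_1,\dots,y_N\in[-1,1]^n$ have pairwise Euclidean distances at least $\alpha$, then

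$$\mathbb E\max_j\sum_i\varepsilon_iy_{ji}\ge c\min\{\alpha\sqrt{\log N},\alpha^2\}.$$

Let $a_1,\dots,a_N$ have pairwise $L_2(P)$ distances in $[v,4v]$, where $v\ge C_2\delta$ and $C_2\ge2C_1$. By (i), w.p. at least $1/2$ their empirical distances are at least $v/4$. Apply the minoration to the vectors $((a_j-a_1)(X_i))_{i\le n}$. Since $\mathcal F$ is star-shaped, $\mathcal R(v;\mathcal F)/v$ is nonincreasing, and so

$$\frac c2\min\Big\{\frac v4\sqrt{\frac{\log N}n},\frac{v^2}{16}\Big\}\le\mathcal R(4v;\mathcal F)\le4v\delta.$$

For $C_2>128/c$, this forces $\log N\le\Lambda_0:=(32/c)^2n\delta^2$.

Let $v'\ge\rho:=4C_2\delta$. By taking a maximal $v'/4$-separated subset, we can split any set of diameter at most $v'$ into at most $e^{\Lambda_0}$ sets of diameter at most $v'/2$. Start at $v_2$ and split $\lfloor\log_2(v_2/v_1)\rfloor+1$ times. The pieces then have diameter below $v_1$, which proves (ii) with $\Lambda=2\Lambda_0$.

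**Case (b).** Truncate the brackets $[a_j^-,a_j^+]$ to $[-b,b]$. For a fixed $f$ with $|f|\le2b$, Bernstein's inequality gives, w.p. at least $1-2e^{-x}$,

$$\big|\|f\|_n^2-\|f\|_P^2\big|\le\tfrac12\|f\|_P^2+8b^2x/n.$$

Apply this to all $a_j^--a_k^-$ and all $a_j^+-a_j^-$, with $x=2n\delta_n^2+\log(8/\zeta)$. The total failure probability is at most $\zeta/2$. Each $a$ is then within $C(\beta+b\delta)$ of its lower bracket in both norms, and (i) follows by the triangle inequality. For (ii), each bracket contains at most one of the points, because $\rho>\beta$. ∎

**Lemma 12.** *Given $(\kappa,\eta,K)$-critics, under every $P\in\mathcal M$ satisfying Assumption 1, w.p. at least $1-\zeta$,*

$$\|\hat a-a_0\|_P\le C\big\{\kappa(\epsilon+\beta+b\delta)+\eta+K\delta\sqrt{\log(2\kappa)}\big\}.$$

*Proof.* Define $h$ by $nh^2=\Lambda\log(2\kappa)+\log(2/\zeta)$. For $C_0$ large, (3) gives $u\ge3\rho$ and $\kappa u\ge\max\{\eta,Kh\}$. Condition on a first half for which Lemma 11(i) holds. Then

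$$d(a,a')/3\le\|a-a'\|_P\le3d(a,a')\qquad\text{whenever }d(a,a')>u.\tag{5}$$

**A good candidate.** Choose $a_*\in\mathcal A$ with $\|a_*-a_0\|_P\le\epsilon+u$, and $a^\circ\in\mathcal N$ with $d(a^\circ,a_*)\le u$. Then

$$\ell_P(a^\circ)\le\|a^\circ-a_0\|_P\le\epsilon+4u.$$

Put $T=24\kappa(\epsilon+4u)$ and $T_0=96\kappa u\le T$.

**One challenger.** Let $a'\in\mathcal N$ have $d=d(a^\circ,a')>T$. The comparison uses some $t\in(d/6,d/3]$. Thus $t>\max\{\eta,4\kappa\ell_P(a^\circ)\}$, and $t\le\|a^\circ-a'\|_P$ by (5). Hence $P\in\mathcal C_t(a^\circ,a')$. By Markov's inequality and independence, $a'$ beats $a^\circ$ w.p. at most

$$\big(\mathbb E_Pe^{-\phi_{a^\circ,a',t}}\big)^n\le\exp\{-nd^2/(36K^2)\}.$$

**All challengers.** For $j\ge0$, consider those challengers with $d>T$ and $2^jT_0<d\le2^{j+1}T_0$. Each wins w.p. at most $\exp(-256\cdot4^jnh^2)$. By (5), their pairwise $L_2(P)$ distances lie in $[u/3,\,1152\cdot2^j\kappa u]$. By Lemma 11(ii), their number is at most

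$$(2^{13+j}\kappa)^\Lambda\le\exp\{(13+j)nh^2\}.$$

The probability that some challenger with $d>T$ wins is therefore at most $\sum_{j\ge0}e^{-2(j+1)nh^2}\le\zeta/2$.

**Conclusion.** Outside this event, the criterion in (2) is at most $T$ at $a^\circ$, and hence at $\hat a$. If the two differ, one beats the other, so $d(\hat a,a^\circ)\le T$. By (5), $\|\hat a-a_0\|_P\le3T+\epsilon+4u$. Now substitute (3). ∎

### A.2 Proof of Theorem 1

By Lemma 12, it suffices to construct the critics. Let $K=3w/\delta$. Fix $t>3w$ and one ordering $(a,a')$ of each pair. Put $\gamma=t/K>\delta$, $\mathcal C=\mathcal C_t(a,a')$ and $\mathcal C'=\mathcal C_t(a',a)$. We need $\phi$ such that

$$\sup_{P\in\mathcal C}\mathbb E_Pe^{-\phi}\le e^{-\gamma^2},\qquad\sup_{Q\in\mathcal C'}\mathbb E_Qe^{\phi}\le e^{-\gamma^2}.\tag{6}$$

If either set is empty, one of the constants $\pm\gamma^2$ works. Assume that both are nonempty.

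**Separation.** We have $\omega_\kappa(\gamma)\le(\gamma/\delta)\bar\omega_\kappa(\delta)\le t/3$. For $P\in\mathcal C$ and $Q\in\mathcal C'$, however,

$$\|a-a'\|_P-\kappa\ell_P(a)-\kappa\ell_Q(a')\ge t/2.$$

Hence $H(P,Q)>\gamma$ for every such pair.

**A single critic for all pairs.** Choose $L>0$ with $1-\gamma^2+e^{-L}\le e^{-\gamma^2}$. Let $\nu$ dominate $\mathcal M$, and let $\Phi$ be the ball of radius $L$ in $L_\infty(\nu)$. It is convex and weak-star compact. Define

$$G(\phi;P,Q)=\mathbb E_Pe^{-\phi}+\mathbb E_Qe^\phi.$$

This is affine in $(P,Q)$ and continuous in total variation. It is convex and weak-star lower semicontinuous in $\phi$, because

$$\mathbb E_Qe^\phi=\sup_{\phi_0\in\Phi}\mathbb E_Q[e^{\phi_0}(1+\phi-\phi_0)]$$

and likewise for the first term. The set $\mathcal C\times\mathcal C'$ is convex by Remark 1. Sion's minimax theorem gives $\min_\phi\sup_{P,Q}G=\sup_{P,Q}\min_\phi G$.

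For fixed $P,Q$ with densities $p,q$, take $\phi=\frac12\log(p/q)$ truncated to $[-L,L]$. Where no truncation occurs, $pe^{-\phi}+qe^\phi=2\sqrt{pq}$. Where $p>e^{2L}q$, it is at most $pe^{-L}+\sqrt{pq}$, and symmetrically on the other side. Therefore

$$\min_\phi G\le2\int\sqrt{pq}\,d\nu+2e^{-L}\le2e^{-\gamma^2}.$$

So for some $\phi$, the two suprema in (6), say $A$ and $A'$, have sum at most $2e^{-\gamma^2}$. Adding $\frac12\log(A/A')$ to $\phi$ makes both equal to $\sqrt{AA'}\le e^{-\gamma^2}$. ∎

### A.3 Proof of Theorem 2

We use the following form of Assouad's lemma.

**Lemma 13.** *Let $P_\sigma$, $\sigma\in\{0,1\}^J$, satisfy $H^2(P_\sigma,P_{\sigma'})\le1/(16n)$ whenever $\sigma,\sigma'$ differ in one coordinate. For any estimate of $\sigma$ from $2n$ observations, there is a $\sigma$ under which at least $J/8$ coordinates are wrong w.p. at least $1/7$.*

*Proof.* Neighboring product laws have total variation distance at most $\{1-(1-H^2)^{4n}\}^{1/2}\le1/2$. Under this condition, [22, Theorem 2.12] states that the expected number of errors is at least $J/4$ for some $\sigma$. The number of errors is at most $J$, and the claim follows. ∎

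Fix $a,a'\in\mathcal A$ and $P,Q\in\mathcal M$ with $H(P,Q)\le h$. Let $a_0$ be the representer under $P$ nearest to $a$, and $a_0'$ the representer under $Q$ nearest to $a'$. Put $\ell=\ell_P(a)+\ell_Q(a')$. For $|f|\le2b$, the triangle inequality applied to $f\sqrt{dP}$ and $f\sqrt{dQ}$ gives

$$\big|\|f\|_P-\|f\|_Q\big|\le2\sqrt2\,bh\le3bh.\tag{7}$$

Truncating a function $\tilde a$ to $[-b,b]$ does not increase its distance to $a$ or $a'$. So (7) implies, for every $\tilde a$,

$$\|\tilde a-a_0\|_P+\|\tilde a-a_0'\|_Q\ge\Delta:=\|a-a'\|_P-3bh-\ell.\tag{8}$$

**Part (a).** By Le Cam's inequality and $0<h\le1/2$,

$$\int\min(dP^{\otimes 2n},dQ^{\otimes 2n})\ge\tfrac12(1-h^2)^{4n}>\tfrac12e^{-5nh^2}\ge2\zeta.$$

Hence the events on which the oracle inequality holds for $P$ and for $Q$ intersect. At a common point, (8) gives $\Delta\le L\ell+2r$. Take the supremum over $a,a',P,Q$.

**Part (b).** Give stratum $j$ the law $P$ or $Q$, and the representer $a_0$ or $a_0'$, according to $\sigma_j$. Neighboring laws have $H^2\le h^2/J=1/(16n)$, and every approximation error is at most $\ell$. Estimate $\sigma_j$ by the smaller of the two terms in (8), with $\tilde a=\hat a(j,\cdot)$. A wrong coordinate costs at least $\Delta/2$ in its stratum. By Lemma 13, for some $\sigma$ the total error is at least $\Delta/6$ w.p. at least $1/7$. Since $1/7>1/8$, we obtain $\Delta/6\le L\ell+r$, which gives the lower bound.

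For the last claim, let $h>0$ be arbitrary. Take two stratified laws within distance $h$, and put $h_j=H(P_j,Q_j)$. Then

$$\|a_j-a_j'\|_{P_j}\le\kappa\ell_{P_j}(a_j)+\kappa\ell_{Q_j}(a_j')+(1+h_j/h)\bar\omega_\kappa(h).$$

In the stratified problem, the norms, $\ell$ and $H$ are root mean squares over $j$. Minkowski's inequality thus bounds its modulus by $2\bar\omega_\kappa(h)$. Regularization preserves this bound, because $\bar\omega_\kappa(h)/h$ is nonincreasing. ∎

### A.4 Proof of Corollary 3

Note that $\varphi(h)\ge\varphi(1)\min\{h,1\}$. If $\omega_\kappa\le C'\varphi$, then $\bar\omega_\kappa\le C'\varphi$, and Theorem 1 gives statement 1 for $\delta\le1$. For $\delta>1$, use $\|\hat a-a_0\|_P\le\epsilon+2b$.

Conversely, fix $h\le1/2$ and take $\zeta=e^{-5nh^2}/4$. For large $n$ we have $\delta\le3h$. Theorem 2(a) then gives $\omega_{L+1}(h)\le6L\varphi(h)+3bh$. For $h>1/2$, use $\omega_{L+1}\le2b$. ∎

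### A.5 Proof of Theorem 4

Let $V=M+b\kappa$, and let $\psi$ be the numerator in (4). For $t>\eta$ and $P\in\mathcal C_t(a,a')$, Assumption 2 gives $\mathbb E_P\psi^2\le V^2\|f\|_P^2$ and

$$\mathbb E_P\psi=\tfrac12\langle f,g\rangle_P+\langle a_0-a,g\rangle_P\ge\tfrac12\|f\|_P^2-\kappa\ell_P(a)\|f\|_P\ge\tfrac14\|f\|_P^2.$$

Since $e^{-\operatorname{clip}(y)}\le1-y+y^2$ for all real $y$,

$$\mathbb E_Pe^{-\phi}\le1-\frac{\|f\|_P^2}{32V^2}+\frac{\|f\|_P^2}{64V^2}\le\exp\Big(-\frac{t^2}{64V^2}\Big).$$

The functions (4) are antisymmetric, so they are critics with $K=8V$. Lemma 12 gives the rate.

For the modulus, let $H(P,Q)\le h\le1/2$ and $t=\|a-a'\|_P-3bh$. If $t\le\eta$ or $t\le4\kappa\{\ell_P(a)+\ell_Q(a')\}$, the contribution to $\omega_{4\kappa}(h)$ is at most $\eta+3bh$. Otherwise $P\in\mathcal C_t(a,a')$ and, by (7), $Q\in\mathcal C_t(a',a)$. By Cauchy–Schwarz,

$$1-h^2\le\int\sqrt{dP\,dQ}\le(\mathbb E_Pe^{-\phi}\,\mathbb E_Qe^\phi)^{1/2}\le e^{-t^2/K^2},$$

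so $t\le2Kh$. For $h>1/2$, use $\omega_{4\kappa}\le2b$. ∎

### A.6 Proof of Corollary 5

For $k\ge1$, let

$$\mathcal A_k=\{a\in\mathcal A:\|a\|_\infty\le2^k,\ \|a\|_{\mathcal A}\le2^k\sqrt B\},\qquad\zeta_k=\frac{\zeta}{4k(k+1)},$$

omitting empty levels. The star hull of $\partial\mathcal A_k$, divided by $2^{k+1}$, lies in $\mathcal F_B$. So Assumption 1(a) holds at each level with $b=2^k$.

On the first $2n$ observations, compute the estimator $\hat a_k$ of Theorem 4 on $\mathcal A_k$. Use $g=f$, $\kappa=1$, $\eta=0$, confidence parameter $\zeta_k$, and $2^k$ in place of $M$. Its constant is $K_k=16\cdot2^k$, and its radius $u_k$ increases to infinity with $k$.

Use the last $n$ observations to compare levels. For $k<l$, level $l$ beats level $k$ if $d(\hat a_k,\hat a_l)>u_l$ and the level-$l$ critic (4) favors $\hat a_l$. Otherwise $k$ beats $l$. Select the level that minimizes

$$\Gamma(k)=\max\Big\{u_k,\ \sup_{l\text{ beats }k}d(\hat a_k,\hat a_l)\Big\}.$$

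Let $k$ be the least level with $2^k\ge R$. W.p. at least $1-\zeta/2$, Lemma 11(i) holds at all levels and

$$E:=\|\hat a_k-a_0\|_P\le C(\|a_*-a_0\|_P+u_k).$$

Condition on such a sample and put $T=\max\{u_k,12E\}$. Consider a level $j$ with $d=d(\hat a_j,\hat a_k)>T$, and let $l=\max\{j,k\}$. If $d\le u_l$, then $j>k$, and $k$ wins by definition. Otherwise (5) holds at level $l$, and the critic inequality applies with $t=d/3$. Then $k$ loses w.p. at most

$$\exp\{-nu_l^2/(9K_l^2)\}\le\zeta_l\le\zeta_j.$$

Summing over $j$, we have $\Gamma(k)\le T$ outside an event of probability $\zeta/4$.

The selected level $\hat k$ then has $u_{\hat k}\le T$ and $d(\hat a_{\hat k},\hat a_k)\le T$. Lemma 11(i) at level $\max\{k,\hat k\}$ gives $\|\hat a_{\hat k}-a_0\|_P\le3T+E$. Finally, $2^k\le2R$ and $\log(2/\zeta_k)\le C\log(\log(4R)/\zeta)$. ∎

## B Proofs from Section 4

### B.1 Proof of Corollary 6

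Each of the three moments satisfies

$$m(z;f)^2\le2m(z;\varsigma f^2)+4f(x)^2,$$

where $\varsigma=2D-1$ for the average treatment effect and $\varsigma=1$ otherwise. Let $f=a-a'$ with $\ell_P(a)\le\|f\|_P/4$. Take expectations and apply the Riesz identity to $\varsigma f^2\in\mathcal G$. Since $|a|\le b$ and $|f|\le2b$,

$$\|m(\cdot;f)\|_P^2\le2b\|f\|_P^2+4b\,\ell_P(a)\|f\|_P+4\|f\|_P^2\le9b^2\|f\|_P^2.$$

So Assumption 2 holds with $g=f$, $\kappa=1$, $\eta=0$ and $M=3b$. Apply Theorem 4. ∎

### B.2 Proof of Corollary 7

Write $f_v(x)=f(x_1+v,x_2,\dots,x_p)$. The next lemma takes the place of conditions on the density.

**Lemma 14.** *For the average derivative, let $P$ be admissible, $a\in\mathcal A$, and $f$ measurable with $|f|\le2b$. Then*

$$\|f_v\|_P^2\le e^{2b|v|}\big(\|f\|_P^2+\ell_P(a)^2\big).$$

*Proof.* Let $a_0$ be the representer nearest to $a$. For smooth, compactly supported $g$, the Riesz identity gives

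$$\mathbb E_Pg_v-\mathbb E_Pg=\int_0^v\langle a_0,g_y\rangle_P\,dy.$$

Both sides integrate $g$ against finite signed measures, so the identity extends to bounded measurable $g$. Take $g=f^2$. Then $F(v)=\|f_v\|_P^2$ is absolutely continuous, and almost everywhere

$$|F'|\le bF+2b\,\ell_P(a)\sqrt F\le2b\big(F+\ell_P(a)^2\big).$$

Grönwall's inequality finishes the proof. ∎

We may assume $\delta\le1$, since the error is always at most $\epsilon+2b$. Let $k$ be a smooth kernel supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. For $\tau\in(0,1]$ and $f=a-a'$, set

$$g=2\int k(v)f_{\tau v/b}\,dv,\qquad\text{so that}\qquad\partial_1g=-\frac{2b}\tau\int k'(v)f_{\tau v/b}\,dv.$$

Taylor's theorem gives $\|g-2f\|_\infty\le\eta:=C_sb\tau^s$. If $\|f\|_P>\eta$, it follows that $\langle f,g\rangle_P\ge\|f\|_P^2$ and $\|g\|_P\le3\|f\|_P$. If also $\ell_P(a)\le\|f\|_P/12$, then Minkowski's inequality and Lemma 14 give $\|\partial_1g\|_P\le C_s(b/\tau)\|f\|_P$.

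Thus Assumption 2 holds with $\kappa=3$ and $M=C_sb/\tau$. Theorem 4 bounds the error by $C_s(\epsilon+\beta+b\tau^s+b\delta/\tau)$. Take $\tau=\delta^{1/(s+1)}$. ∎

### B.3 Proof of Corollary 8

**Upper bound.** By [23, Corollary 2.7.4], the logarithm of the $L_2(P)$ bracketing number of $\mathcal A$ at width $\beta$ is at most

$$C_{s,p}(b/\beta)^{p/s}\Big(\sum_IP(I)^{p/(p+2s)}\Big)^{(p+2s)/(2s)},$$

where $I$ runs over the unit lattice cubes. Hölder's inequality, with weight $(1+|z|)^q$ on the cube at $z$, bounds the sum because $q>2s$. Assumption 1(b) therefore holds with

$$\beta=b\,n^{-s/(2s+2+p)},\qquad\delta_n=Cn^{-(s+1)/(2s+2+p)}.$$

Apply Corollary 7.

**Lower bound.** This is the standard bump construction, and constants may depend on $s,p$. Let $\mu_0(x)\propto\prod_i1/\cosh(\gamma x_i)$. Its representer $\gamma\tanh(\gamma x_1)$ has Hölder norm at most $1/2$ for small $\gamma$. Put $1/\tau=\lceil n^{1/(2s+2+p)}\rceil$, and split $[0,1]^p$ into $J=\tau^{-p}$ cubes with lower corners $z_j$. Fix a nonzero smooth $\chi$ with compact support in $(0,1)^p$ and integral zero. Define

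$$\mu_\sigma=\mu_0+c\tau^{s+1}\sum_j\sigma_j\chi_j,\qquad\chi_j(x)=\chi\big((x-z_j)/\tau\big).$$

The perturbation has $(s+1)$-Hölder norm $O(c)$, and $\mu_0$ is smooth and positive. For small $c$, the $\mu_\sigma$ are therefore densities with $\mu_0/2\le\mu_\sigma\le2\mu_0$. Their representers $-\partial_1\log\mu_\sigma$ lie in $\mathcal A$, and their $q$-th moments are uniformly bounded. Neighbors satisfy $H^2\le Cc^2\tau^{2s+2+p}\le1/(16n)$.

On cube $j$, the two possible representers differ by $\partial_1\lambda_j$, where $\lambda_j=\log(1+c\tau^{s+1}\chi_j/\mu_0)$. Since $\lambda_j$ vanishes on the boundary of the cube, Poincaré's inequality gives

$$\|\partial_1\lambda_j\|_{L_2(dx)}\ge\tau^{-1}\|\lambda_j\|_{L_2(dx)}\ge c'\tau^{s+p/2}.$$

Estimate $\sigma_j$ by the representer nearer to $\hat a$ on that cube. By Lemma 13, for some $\sigma$ the squared error is at least $c''J\tau^{2s+p}=c''\tau^{2s}$ w.p. at least $1/7$. ∎

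### B.4 Proof of Corollary 9

Let $\kappa=8e^{2b}$. For $f=a-a'$, set $\tilde f=\sin(\pi x_1)f$ and $g=\kappa\sin^2(\pi x_1)f$. The weight in $g$ and its derivative vanish at the integers. Hence $g\in\mathcal G$, with $|g|\le\kappa|f|$ and $|\partial_1g|\le\pi\kappa|f|$.

The interval $[x_1-1,x_1+1]$ contains the unit cell of $x_1$, so $\int_{-1}^1\tilde f_v(x)^2dv\ge f(x)^2/2$. Taking expectations and applying Lemma 14,

$$\tfrac12\|f\|_P^2\le2e^{2b}\big(\|\tilde f\|_P^2+\ell_P(a)^2\big).$$

If $\ell_P(a)\le\|f\|_P/(4\kappa)$, this yields $\langle f,g\rangle_P=\kappa\|\tilde f\|_P^2\ge\|f\|_P^2$. So Assumption 2 holds with $\eta=0$ and $M=\pi\kappa$. Apply Theorem 4. ∎

### B.5 Proof of Proposition 10

We may assume that $l:=300\epsilon'^2\le1$. Subtract an approximation of the representer under $P_1$ from one under $P_2$. Since $dP_2/dP_1\le2$, this gives $f\in\partial\mathcal A'$ with $\|f-\operatorname{sign}\|_{P_2}\le3\epsilon'$. In particular, $\|f\|_{P_2}\le2$.

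The density of $P_2$ is at least $1/8$ on $[-1,1]$, so

$$\int_{-1}^1(f-\operatorname{sign})^2\le72\epsilon'^2<l/4.$$

Hence $f\ge1/2$ somewhere in $(0,l)$, and $f\le-1/2$ somewhere in $(-l,0)$. By Cauchy–Schwarz,

$$1\le2l\int_{-l}^l(f')^2\le16l\,\|f'\|_{P_2}^2\le64lM^2.$$

Thus $M\ge c/\epsilon'$, and $\epsilon'+Mn^{-1/2}\ge2\sqrt c\,n^{-1/4}$. ∎
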